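\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}
\newcommand{\vm}{\mathbf m}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\mA}{\mathbf A}
\newcommand{\mC}{\mathbf C}
\newcommand{\mI}{\mathbf I}
\newcommand{\mM}{\mathbf M}
\newcommand{\mU}{\mathbf U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\affp}{affp}

\title{Subspace Detection via Thresholding: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

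\begin{document}
\maketitle

\begin{abstract}
Thresholding based subspace clustering links each data point to the $q$ points most strongly correlated with it. Let $N$ points be drawn independently and uniformly from the unit spheres of fixed, possibly intersecting, subspaces of equal dimension, $n\ge 6q$ points from each. Heckel and B\"olcskei showed that if the pairwise affinities are at most $1/(13\log N)$, then all links stay within the subspaces with probability at least $1-3/N-Ne^{-cn}$. We give a short, self-contained proof of this theorem, with better constants. The proof applies Markov's inequality once, to a count of subsets, and uses neither concentration of measure nor a tail bound for order statistics. The same count gives the companion result for Gaussian data points, with an exponential rate that depends on $n/q$. We show that some such dependence is necessary.
\end{abstract}

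\section{Introduction}

Let $\X=\X_1\cup\dots\cup\X_L$ be a set of $N$ points in $\R^m$, where $\X_l$ is contained in an unknown linear subspace $S_l$. Subspace clustering is the task of recovering the sets $\X_l$ from $\X$; see \cite{vidal} for a survey. Spectral methods \cite{luxburg} first build a graph on $\X$ and then partition it. A basic question about such a method is when its graph has no edges between different sets $\X_l$.

For the sparse subspace clustering algorithm of Elhamifar and Vidal \cite{ev}, Soltanolkotabi and Cand\`es \cite{sc} gave an answer in terms of the \emph{affinity} between subspaces, a quantity that can be small even when the subspaces intersect. Heckel and B\"olcskei \cite{hb} then introduced thresholding based subspace clustering (TSC), which only compares inner products. Their main result on intersecting subspaces, \cite[Thm.~2]{hb}, shows that this much cheaper algorithm has a similar guarantee. It is the subject of the present paper.

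The known proof, outlined in \cite[Appendix]{hbnoisy} and carried out in \cite{hbrobust}, places a deterministic level between two random quantities. One is the largest correlation of a given point with the points of the other subspaces. It is kept below the level, as in \cite{sc}, by combining concentration of measure on the sphere with a bound on the area of spherical caps. The other is the $q$th largest correlation within the point's own subspace. It is kept above the level by a small-ball estimate and a large deviation bound for the binomial distribution. Guarantees of the same type have been obtained for dimensionality-reduced data \cite{htb} and for nearest neighbor filtering \cite{tgg}. Li and Gu \cite{lg} allow much larger affinities for a related algorithm, but they bound the clustering error and do not exclude false edges.

\medskip
{\bf Contributions:}
We prove \cite[Thm.~2]{hb} without a separating level, and hence without the two tail estimates. The starting point is that a false neighbor of a point $\vx$ has to outrank most of the points in the subspace of $\vx$. Counting the $r$-element sets of outranked points reduces the probability of this event to one moment of one inner product. For $n$ independent uniform unit vectors in each subspace and affinities at most $\alpha$, the outcome is that a given false neighbor is selected with probability at most
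\[
(r\alpha)^r,\qquad\text{for every even $r$ with } 2\le r\le n-2q+1 .
\]
The theorem follows on taking $r\approx 2\log N$. The only inputs are two elementary facts about one coordinate of a random unit vector, and we prove both. The complete argument is in Sec.~\ref{sec:proof}.

As a by-product we obtain the result for Gaussian data points, \cite[Thm.~1]{hb}, with a correction to one constant that we show to be necessary. The results in \cite{hb} on erasures and outliers concern other data models and are not treated here.

The individual tools are not new. Markov's inequality for a count of subsets is a known route to Chernoff-type bounds, used by Schmidt, Siegel, and Srinivasan \cite{sss} and by Linial and Luria \cite{ll}. The two facts about random unit vectors are classical. Our moment estimate is a spherical version of a standard one for Gaussian bilinear forms, see, e.g., \cite[Lem.~A.2]{bk}. The simplification comes from applying the count directly at the random correlation of the false neighbor and then averaging.

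\medskip
{\bf Notation:}
Vectors and matrices are set in boldface. The Euclidean, spectral, and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{2\to2}$, and $\|\cdot\|_F$. For a random variable $Y$ we put $\|Y\|_{L^p}\coloneqq(\E[|Y|^p])^{1/p}$. We write $S^{d-1}$ for the unit sphere of $\R^d$. Logarithms are natural.

\section{The TSC algorithm}

We recall the algorithm of \cite{hb}. Its input consists of the points $\vx_1,\dots,\vx_N$ and an integer $q\ge1$.

\smallskip
{\bf Step 1:} For each $j$, select $q$ indices $i\ne j$ with the largest values of $|\ip{\vx_j}{\vx_i}|$, breaking ties arbitrarily. We call the selected points the \emph{neighbors} of $\vx_j$. Put $\mC_{ij}=|\ip{\vx_j}{\vx_i}|$ if $\vx_i$ is a neighbor of $\vx_j$, and $\mC_{ij}=0$ otherwise. The adjacency matrix is $\mA=\mC+\mC^T$.

{\bf Step 2:} Estimate $L$ from the largest gap in the spectrum of the normalized Laplacian of $\mA$.

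{\bf Step 3:} Split the graph into that many parts by normalized spectral clustering.

\smallskip
The criterion of success in \cite{hb} involves Step 1 only.

\begin{definition}[{\cite[Def.~1]{hb}}]\label{def:sdp}
The TSC subspace detection property holds if (i) $\mA_{ij}=0$ whenever $\vx_i$ and $\vx_j$ belong to different sets $\X_l$, and (ii) for each $i$ there are at least $q$ points $\vx_j$ in the same set as $\vx_i$ with $\mA_{ij}\neq0$.
\end{definition}

{\bf Assumptions for performance analysis:}
As in \cite{hb}, there are $L\ge2$ subspaces, each of dimension $d$ and each carrying $n=\rho q$ points, so that $N=Ln$. Points with different indices count as different points.

Call a neighbor of $\vx\in\X_l$ \emph{false} if it does not belong to $\X_l$. In both data models below, the inner products within each $\X_l$ are almost surely nonzero. Both parts of Def.~\ref{def:sdp} therefore hold, almost surely, whenever no point has a false neighbor.

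\section{Deterministic subspaces}

The subspaces are fixed, and the columns of $\mU^{(l)}\in\R^{m\times d}$ form an orthonormal basis of $S_l$. The points of $\X_l$ are $\mU^{(l)}\va_j^{(l)}$, $j=1,\dots,n$, with random coefficient vectors $\va^{(l)}_j\in\R^d$ that are independent across $j$ and $l$. The two affinities used in \cite{hb}, the first of which is due to \cite{sc}, are
\[
\aff(S_k,S_l)\coloneqq\frac{1}{\sqrt d}\big\|{\mU^{(k)}}^T\mU^{(l)}\big\|_F,
\qquad
\affp(S_k,S_l)\coloneqq\big\|{\mU^{(k)}}^T\mU^{(l)}\big\|_{2\to2}.
\]

\begin{theorem}\label{thm:main}
Let the $\va_j^{(l)}$ be i.i.d.\ uniform on $S^{d-1}$ and let $\rho\ge6$. If
\begin{equation}\label{eq:cond}
\max_{k\ne l}\aff(S_k,S_l)\le\frac1{9\log N},
\end{equation}
then the TSC subspace detection property fails with probability at most $1/N+Ne^{-n/3}$. For $n\ge3\log N$ it fails with probability at most $1/N$.
\end{theorem}

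Thm.~\ref{thm:main} contains \cite[Thm.~2]{hb}, which has $13$ in place of $9$ and failure probability $3/N+Ne^{-cn}$ for an absolute constant $c$. There is no restriction on $d$ or $m$, and the subspaces may intersect. For instance, two subspaces that share $s$ dimensions and are otherwise orthogonal have affinity $\sqrt{s/d}$. Our second result is in terms of $\affp$ and thus applies only to subspaces that do not intersect.

\begin{theorem}\label{thm:gauss}
Let the $\va_j^{(l)}$ be i.i.d.\ $\mathcal N(\mathbf 0,\mI/d)$, let $\rho\ge10/3$, and apply TSC to the points without normalizing them. If
\begin{equation}\label{eq:condg}
\max_{k\ne l}\affp(S_k,S_l)\le\frac1{15}\sqrt{\frac{\log\rho}{\log N}},
\end{equation}
then the TSC subspace detection property fails with probability at most $N^{-2}+Ne^{-n/(50\sqrt\rho)}$.
\end{theorem}

In \cite[Thm.~1]{hb} the constant in \eqref{eq:condg} is an unspecified $c_1\in(0,1)$, and the failure probability is $L/((L-1)^3n^2)+Ne^{-c_2n}$. The first term exceeds $N^{-2}$, so Thm.~\ref{thm:gauss} gives that result with $c_1=1/15$ and $c_2=1/(50\sqrt\rho)$. The statement in \cite{hb} calls both constants absolute. Appendix~\ref{app:ex} shows that they cannot both be independent of $\rho$.

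\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{lemma}\label{lem}
Let $\va$ be uniform on $S^{d-1}$, let $\vv\in S^{d-1}$ be fixed, and put $Z=\sqrt d\,|\ip{\vv}{\va}|$. Then
\[
\text{(a) }\ \PP[Z\le t]\le t\ \text{ for all } t\ge0,
\qquad
\text{(b) }\ \|Z^2\|_{L^p}\le p\ \text{ for all integers } p\ge1.
\]
\end{lemma}

\begin{proof}
By rotational invariance we may take $Z=\sqrt d\,|g_1|/\|\vg\|_2$, where $\vg\sim\mathcal N(\mathbf 0,\mI)$.

(a) Assume $t<1$ and put $R=(g_2^2+\dots+g_d^2)^{1/2}$. Then $Z\le t$ means $|g_1|\le tR/\sqrt{d-t^2}$. Since $|g_1|$ is independent of $R$ and has density less than $1$, this has probability at most $t\,\E[R]/\sqrt{d-t^2}$. Finally, $\E[R]\le\sqrt{d-1}\le\sqrt{d-t^2}$.

(b) The length of $\vg$ is independent of its direction, and $\E[\|\vg\|_2^{2p}]\ge d^p$ by Jensen's inequality. Hence $\E[Z^{2p}]\le\E[g_1^{2p}]=1\cdot3\cdots(2p-1)\le p^p$, because the $p$ factors have arithmetic mean $p$.
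\end{proof}

Let $\alpha$ be an upper bound on the affinities. Fix the indices of two points $\vx=\mU^{(l)}\va\in\X_l$ and $\vy=\mU^{(k)}\vb\in\X_k$ with $k\ne l$, and a positive even integer $r=2p\le n-2q+1$.

\medskip
{\bf Step 1: Counting.}
Say that $\vy$ \emph{beats} $\vx'\in\X_l\setminus\{\vx\}$ if $|\ip{\vx}{\vx'}|\le|\ip{\vx}{\vy}|$. Given $\vx$ and $\vy$, the $n-1$ points $\vx'$ are beaten independently, with a common probability $Q=Q(\vx,\vy)$. The expected number of $r$-element sets of beaten points is therefore $\binom{n-1}{r}\E[Q^r]$. If $\vy$ is a neighbor of $\vx$, then at most $q-1$ of the $\vx'$ are neighbors, and $\vy$ beats all the others. There are then at least $\binom{n-q}{r}$ such sets. Markov's inequality gives
\begin{equation}\label{eq:count}
\PP[\vy\text{ is a neighbor of }\vx]
\le\frac{\binom{n-1}{r}}{\binom{n-q}{r}}\,\E[Q^r]
=\E[Q^r]\prod_{i=1}^{r}\Big(1+\frac{q-1}{n-q+1-i}\Big).
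\end{equation}
Every denominator in the product is at least $q$, so the product is at most $2^r$.

\medskip
{\bf Step 2: One moment.}
By Lem.~\ref{lem}(a), $Q\le\sqrt d\,|\ip{\vx}{\vy}|=\sqrt d\,|\ip{\va}{\mM\vb}|$, where $\mM={\mU^{(l)}}^T\mU^{(k)}$. Let $\vm_1,\dots,\vm_d$ be the rows of $\mM$, so that $\|\mM\vb\|_2^2=\sum_i\ip{\vm_i}{\vb}^2$. We apply Lem.~\ref{lem}(b) to $\va$ with $\vb$ fixed, then the triangle inequality, and then Lem.~\ref{lem}(b) to $\vb$:
\[
\|Q^2\|_{L^p}
\le p\,\Big\|\sum_{i}\ip{\vm_i}{\vb}^2\Big\|_{L^p}
\le p\sum_{i}\big\|\ip{\vm_i}{\vb}^2\big\|_{L^p}
\le\frac{p^2}{d}\sum_{i}\|\vm_i\|_2^2
\le p^2\alpha^2 .
\]
Thus $\E[Q^r]\le(p\alpha)^r$, and \eqref{eq:count} yields
\begin{equation}\label{eq:pair}
\PP[\vy\text{ is a neighbor of }\vx]\le(r\alpha)^r .
\end{equation}

\medskip
{\bf Step 3: Choice of $r$.}
We may assume $n\ge3\log N$, as otherwise $Ne^{-n/3}>1$. Take $\alpha=1/(9\log N)$ and $r=2\lceil\log N\rceil$. This $r$ is admissible, because $r<2n/3+2\le n-2q+2$. Since $N\ge12>e^2$, we have $2\log N\le r\le3\log N<1/(e\alpha)$. The function $s\mapsto(s\alpha)^s$ decreases for $0<s<1/(e\alpha)$, so
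\[
(r\alpha)^r\le(2/9)^{2\log N}\le N^{-3},
\]
where we used $(9/2)^2=20.25>e^3$. Summing \eqref{eq:pair} over the fewer than $N^2$ pairs $(\vx,\vy)$ shows that a false neighbor exists with probability at most $1/N$. \qed

\medskip
The proof also covers unequal dimensions $d_l$ and sizes $n_l\ge6q$, if the affinity is normalized by $\sqrt{\min(d_k,d_l)}$ as in \cite{hbrobust}. Step 1 holds with $n_l$ in place of $n$. In Step 2 we have $Q\le\sqrt{d_l}\,|\ip{\vx}{\vy}|$ and hence $\|Q^2\|_{L^p}\le p^2\|\mM\|_F^2/d_k\le p^2\alpha^2$. Thm.~\ref{thm:main} follows with $N=\sum_l n_l$ and $n=\min_l n_l$.

\appendix

\section{Proof of Theorem \ref{thm:gauss}}

The derivation of \eqref{eq:count} used only that the points are independent, and identically distributed within each subspace. It therefore applies here. We may assume $n\ge50\sqrt\rho\log N$, as otherwise the asserted bound exceeds $1$. Put
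\[
h=\lfloor\sqrt\rho\rfloor\le\rho/2,\qquad p=\lceil4\log N\rceil\le5\log N,\qquad r=2hp\le n/5 .
\]
Since $q\le3n/10$, this $r$ is admissible and the denominators in the product in \eqref{eq:count} are at least $n/2$. The product is thus at most $(1+2/\rho)^r\le e^{2p}$.

Let $F(t)=\PP[|g|\le t]$ for a standard Gaussian $g$. Then $Q=F(W)$ with $W=\sqrt d\,|\ip{\vx}{\vy}|/\|\vx\|_2$. The square $[-t,t]^2$ lies in the disc of radius $\sqrt2\,t$ about the origin, so $F(t)^2\le u\coloneqq1-e^{-t^2}$. Consequently,
\[
t^2=\sum_{i\ge1}\frac{u^i}{i}\ge u^h\sum_{i=1}^h\frac1i\ge u^h\log(h+1)\ge F(t)^{2h}\,\frac{\log\rho}{2}.
\]
Let $\beta$ be the right hand side of \eqref{eq:condg}. Given $\vx$, the variable $W$ is the modulus of a centered Gaussian of variance $\|{\mU^{(k)}}^T\vx\|_2^2/\|\vx\|_2^2\le\beta^2$. Hence $\E[W^{2p}]\le(p\beta^2)^p$, and
\[
\E[Q^r]\le\Big(\frac{2}{\log\rho}\Big)^p\,\E[W^{2p}]\le\Big(\frac{2p\beta^2}{\log\rho}\Big)^p\le\Big(\frac{2}{45}\Big)^p\le e^{-3p}.
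\]
By \eqref{eq:count}, $\vy$ is a neighbor of $\vx$ with probability at most $e^{-p}\le N^{-4}$. Summing over the pairs $(\vx,\vy)$ completes the proof. \qed

\section{Dependence on $\rho$ in Theorem \ref{thm:gauss}}\label{app:ex}

Fix any $c_1,c_2\in(0,1)$. We construct instances of the Gaussian model with $\affp(S_k,S_l)=c_1\sqrt{\log\rho/\log N}$ for all $k\neq l$, in which the failure probability tends to $1$ although $L/((L-1)^3n^2)+Ne^{-c_2n}$ tends to $0$.

Take $q=1$, so that $\rho=n$, and $L=\lceil e^{c_2n/2}\rceil$. The last expression then tends to $0$ as $n\to\infty$. Put $t=c_1\sqrt{\log n}$ and $\beta=t/\sqrt{\log N}<1$. With $\ve_0,\dots,\ve_L$ the standard basis of $\R^{L+1}$, let
\[
\mU^{(l)}=\big(\sqrt\beta\,\ve_0+\sqrt{1-\beta}\,\ve_l\big)\otimes\mI_d .
\]
These are orthonormal bases with ${\mU^{(k)}}^T\mU^{(l)}=\beta\mI_d$ for $k\ne l$, as required. Number the coefficient vectors $\va_1,\dots,\va_N$. For fixed $n$ and $d\to\infty$, the multivariate central limit theorem shows that the variables $\sqrt d\,\ip{\va_i}{\va_j}$, $i<j$, converge jointly in distribution to independent standard Gaussians $g_{ij}$. The scaled correlations $\sqrt d\,|\ip{\vx_i}{\vx_j}|$ thus converge to $|g_{ij}|$ within a set $\X_l$, and to $\beta|g_{ij}|$ between different sets.

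Work with this limit and mark one point in each set. The probability that no marked point has all $n-1$ correlations within its own set below $t$ is
\[
\big(1-F(t)^{n-1}\big)^L\le\exp\big(-LF(t)^n\big).
\]
This tends to $0$ as $n\to\infty$, because $F(t)^n=e^{-o(n)}$. The probability that some marked point has all its $N-n\ge N/2$ correlations with the other sets at most $t$ is bounded by
\[
L\,F\big(\sqrt{\log N}\big)^{N/2}\le N\exp\big(-N^{1/2-o(1)}\big),
\]
which also tends to $0$. So, with probability tending to $1$, some marked point has all correlations within its own set below $t$ and a correlation with another set above $t$. This event is open, and it forces a false neighbor with nonzero weight. If $d=d(n)$ is chosen large enough, its probability tends to $1$ for the actual data as well.

\end{document}
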